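# Controllability of straight and bent flexible magnetic microswimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flexible counterpart of the magnetic $N$-link microswimmer: a planar inextensible elastic filament made of $N$ uniformly magnetized segments, subject to anisotropic local drag. Its shape is infinite-dimensional, and the only control is a spatially uniform magnetic field. For a filament that is straight at rest and satisfies a spectral non-degeneracy condition, we prove that small-time local controllability to rest states holds if and only if the two end segments have magnetizations of equal absolute value. For straight filaments, the spectral condition holds for almost all segment lengths unless all the magnetizations are equal. Bending can destroy small-time controllability: if both ends are magnetized and their tangents at rest are not parallel, a drift measured by the $H^{-1/4}$ norm of the field rules it out under any fixed bound on the field. Finally, under the spectral condition, these straight and bent swimmers can be steered exactly, in large time, from any state to any rest state by an arbitrarily weak field.

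## I. INTRODUCTION

A microscopic swimmer cannot rely on inertia, and a robot of that size can hardly carry a motor. One solution is to magnetize a thin elastic filament and deform it from a distance with a uniform field [1], [2]. The operator then has two scalar inputs to act on a position, an orientation and infinitely many bending modes.

Controllability has been studied on models made of rigid links, with the drag given by Resistive Force Theory [3]. The straight 2-link swimmer is in general locally controllable with bounded fields [4]. With small fields and equal links, it meets an obstruction proportional to $M_2^2-M_1^2$, where the $M_i$ are the magnetic moments [5]. In [6], Giraldi, Lissy, Moreau and Pomet bend the rest shape of a 3-link swimmer and prove that the position of one end becomes locally controllable. They leave open the non-bent case and manoeuvres of large size. For generic parameters, the straight 3-link swimmer was later shown to be small-time locally controllable around exactly one value of the longitudinal field [7], [8]. A chain with a magnetic head is treated in [9].

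For the continuous filament, well-posedness is studied in [10] and convergence of the non-magnetic $N$-link model in [11]. Controllability is known when the whole shape, or a distributed force, is the control [12], [13]. We know of no exact controllability result for the swimming filament driven by a uniform field.

We address the questions of [6] for this partial differential equation, and we control the entire state. Under the assumptions of Section II, the small-time behaviour is decided by the two tips. At frequency $\omega$, each magnetized tip produces a thrust of order $\omega^{-1/2}$ along its own tangent. Two non-parallel thrusts cannot cancel, so a bent swimmer drifts. On a straight swimmer they can cancel. What remains is an exponentially small interaction along the filament. Its sign changes infinitely often with $\omega$, so the swimmer can move both ways in any time.

The general strategy is the power series expansion of Coron and Crépeau [14]. Drifts in fractional norms were found by Marbach [15] and by Beauchard and Marbach [16]. The use of a sign-changing Fourier symbol to recover a lost direction in small time comes from [16], for a purpose-built nonlinearity, and was carried out for a Schrödinger equation in [17]. The reduction of a filament's thrust to boundary terms appears in Wiggins and Goldstein [18].

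Section II gives the model and the results. Section III collects properties of the dynamics, and Section IV deals with the control of shape and orientation. The three theorems are proved in Sections V to VII. Section VIII lists open questions.

## II. MICROSWIMMER MODEL AND CONTROLLABILITY RESULTS

### A. Formulation of the Problem

The swimmer is a planar curve $r(t,s)$ parametrized by arclength $s\in[0,1]$. Primes and dots denote derivatives in $s$ and $t$. Integrals are over $s\in(0,1)$ unless indicated otherwise. We write
$$r'=e(\theta),\qquad e(\theta)=(\cos\theta,\sin\theta),\qquad n(\theta)=(-\sin\theta,\cos\theta),\qquad k=\theta'.$$
Units are chosen so that the length, the bending stiffness and the normal drag coefficient equal $1$. Self-contact is ignored.

*1) Elasticity.* The rest shape has a smooth tangent angle $\varphi(s)$. We set $\psi=\theta-\varphi$, so the bending moment is $\psi'$. The swimmer is called **straight** if $\varphi\equiv0$, and **bent** if $\varphi(1)-\varphi(0)\notin\pi\mathbb Z$.

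*2) Hydrodynamics.* The drag per unit length is $-R(\theta)\dot r$, where $R(\theta)=\xi\,e\otimes e+n\otimes n$ and $\xi>0$. We set $\gamma=1/\xi$.

*3) Magnetism.* Let $0=s_0<\dots<s_N=1$. The magnetization is $M(s)e(\theta)$, with $M=M_i\in\mathbb R$ on $(s_{i-1},s_i)$. A uniform field $H(t)\in\mathbb R^2$ exerts the torque density $MH\cdot n(\theta)$. With $M_0=M_{N+1}=0$, the jumps of $M$ are $q_i=M_{i+1}-M_i$ for $0\le i\le N$. Thus
$$\int Mf'=-\sum_i q_if(s_i)\qquad(f\in H^1).\tag{1}$$

*4) Dynamics equations.* If $F$ is the contact force, the balances of forces and torques for free ends are
$$R(\theta)\dot r=F',\qquad \psi''+F\cdot n+MH\cdot n=0,\qquad F=0,\ \ \psi'=0\ \text{ at }s=0,1.$$
Write $F=-\tau e-gn$. Then
$$g=\psi''+MH\cdot n(\theta),\qquad \dot r=-\gamma v\,e-(g'+u)\,n,\qquad u:=k\tau,\quad v:=\tau'-kg.\tag{2}$$
We differentiate $\dot r$ in $s$ and compare with $\dot r'=\dot\psi\,n$. The tangential component gives $\gamma v'=k(g'+u)$. In weak form, $\tau\in H^1_0$ and
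$$\int\gamma\tau'\zeta'+k^2\tau\zeta=\int g\big((\gamma+1)k\zeta'+k'\zeta\big)\qquad(\zeta\in H_0^1).\tag{3}$$
For $k\in H^1$ and $g\in L^2$, this determines $\tau$. Hence
$$B(k)g:=-u'-\gamma kv$$
is a bounded operator on $L^2$ that depends smoothly on $k\in H^1$.

Let $D=-\partial_s^2$ with Dirichlet conditions, extended by duality to a map $L^2\to(H^2\cap H^1_0)'$. Let $\bar r=\int r$ be the centroid. The normal component of $\dot r'$ and the identity $\int F'=0$ give the control system
$$\dot\psi=\big(D+B(k)\big)g,\qquad \dot{\bar r}=(1-\gamma)\int v\,e(\theta).\tag{4}$$
A **state** is a pair $(\bar r,\psi)\in\mathbb R^2\times X$, with $\psi$ taken modulo $2\pi$, where
$$X=\{\psi\in H^2(0,1):\psi'(0)=\psi'(1)=0\}.$$
Controls belong to $L^\infty(0,T;\mathbb R^2)$. Solutions are continuous in $\mathbb R^2\times X$ and satisfy the first equation of (4) in $(H^2\cap H_0^1)'$.

*Remark 1.* Rigid motions map solutions to solutions, provided the field is rotated too. For a straight swimmer, so does the reflection in the $x$-axis.

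*Remark 2.* The **rest states** are those with $\psi$ constant. They are the images of $\mathbf O=(0,0)$ under rigid motions. If $\xi=1$, the centroid never moves.

### B. Small-Time Local Controllability and the Spectral Condition

Since the equation is parabolic, we take rest states as targets.

**Definition 1.** System (4) is *small-time locally controllable* (STLC) if for every $\varepsilon>0$ there is $\delta>0$ such that any state within $\delta$ of $\mathbf O$ can be steered exactly to any rest state within $\delta$ of $\mathbf O$, at time $\varepsilon$, with $\|H\|_\infty\le\varepsilon$.

The linearization of the first equation of (4) at $\mathbf O$ is
$$\dot\psi=K\big(\psi''+MH\cdot n(\varphi)\big),\qquad K=D+B(\varphi').\tag{5}$$
A *mode* with eigenvalue $\mu\ge0$ is a function $\Phi\neq0$ with $\Phi'\in H^2_0$ and $-K\Phi''=\mu\Phi$. Its coupling with the field is
$$b(\Phi)=\int M\Phi\,n(\varphi)\in\mathbb R^2.$$
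Our positive results assume that every mode is coupled, possibly very weakly.

**Condition (A).** There is $C$ such that every mode satisfies $\|\Phi\|_{L^2}\le Ce^{C\sqrt\mu}\,|b(\Phi)|$.

**Proposition 1.** *Let $\varphi=\alpha\varphi_0$, with $\varphi_0$ real-analytic on $[0,1]$, and suppose that $M_1,\dots,M_N$ are not all equal. For $\alpha=0$, and for all real $\alpha$ outside a countable set, (A) holds for almost every $(s_1,\dots,s_{N-1})$.*

*Condition (A) also holds for the straight swimmer with three equal segments, $M_3=-M_1\ne0$ and $M_2\neq0$.*

*Remark 3.* Some non-degeneracy is needed. If the swimmer is straight and $M(1-s)=M(s)$, then $r(s)\mapsto-r(1-s)$ maps solutions to solutions with the same field. By uniqueness, the centroid of a swimmer starting at rest never moves.

### C. Main Results

**Theorem 1.** *A straight swimmer satisfying (A) is STLC if and only if $\xi\ne1$ and $|M_1|=|M_N|$.*

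The next result does not use (A). It concerns the weighted position
$$z=\int R(\varphi)\,r .$$
A translation by $d$ changes $z$ by $\bar Rd$, where $\bar R=\int R(\varphi)$ is positive definite.

**Theorem 2.** *Let $\xi\neq1$, and suppose that the swimmer is either*

*(a) straight, with $|M_1|\ne|M_N|$, or*

*(b) bent, with $M_1M_N\ne0$.*

*There is $p\in\mathbb R^2\setminus\{0\}$ with the following property. For every $\Lambda>0$ there are $T_*,c>0$ such that every solution starting from $\mathbf O$ with $\|H\|_\infty\le\Lambda$ satisfies*
$$p\cdot\big(z(T)-z(0)\big)\ge c\,\|h\|^2_{H^{-1/4}(\mathbb R)}\qquad(0<T\le T_*).\tag{6}$$
*Here $h=H_ye_y$ in case (a) and $h=H$ in case (b), extended by zero outside $[0,T]$. In particular, the swimmer is not STLC.*

So the three-segment swimmer of Proposition 1 is STLC when $\xi\ne1$, and loses this property under any bend, however slight. Also, in contrast with the rigid links of [4], [7], a large bounded field does not remove the obstruction.

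**Theorem 3.** *Let $\xi\ne1$ and assume (A). Suppose that the swimmer is straight, or bent with $M_1M_N\neq0$. For every $\varepsilon>0$, any state can be steered exactly to any rest state, in finite time, with $\|H\|_\infty\le\varepsilon$.*

## III. PROPERTIES OF THE DYNAMICS

### A. Well-Posedness and Relaxation

Write $\langle j\rangle=1+j$. Let $(w_j)_{j\ge0}$ be the orthonormal basis of zero-mean $L^2$ functions given by the free beam:
$$w_j''''=\lambda_jw_j,\qquad w_j''=w_j'''=0\ \text{ at }s=0,1.$$
We use the following classical facts.

- $w_0$ is affine, $\lambda_0=0$, the $\lambda_j$ are distinct, and $\lambda_j^{1/4}=(j+\frac12)\pi+o(1)$.
- $w_j(1-s)=(-1)^{j+1}w_j(s)$ and $\|w_j^{(m)}\|_\infty\le C_m\langle j\rangle^m$.
- The functions $w_j''/\sqrt{\lambda_j}$, $j\ge1$, form the orthonormal eigenbasis of the clamped beam.

Set $\chi_j=-\int_0^sw_j\in H^2\cap H^1_0$, so that $D\chi_j=w_j'$. We expand
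$$\psi=\sum_j a_jw_j',\qquad a_j=\int\psi\chi_j,\qquad \|\psi\|_{X^\sigma}^2=\sum_j\langle j\rangle^{2\sigma+2}a_j^2 .$$
Then $X^{-1}=H^{-1}$, $X^1=H^1$ and $X^3=\{\psi:\psi'\in H^2_0\}$. Interpolation [19, Ch. 1] gives $X^0=L^2$ and $X^2=X$. The first equation of (4) becomes
$$\dot a_j+\lambda_ja_j=G_j(\psi,H):=\int MH\cdot n(\theta)\,w_j'+\int \chi_j\,B(k)g .\tag{7}$$

**Lemma 1.** *System (4) has a unique maximal solution, which depends continuously on the initial state and on $H\in L^\infty$. It continues as long as $\|\psi\|_X$ stays bounded.*

*If $T\le1$ and $\delta=\|\psi(0)\|_X+\|H\|_\infty$ is small, then on $[0,T]$ we have $\|\psi\|_X\le C\delta$, and $\psi$ differs from the solution of (5) with the same data by at most $C\delta^2$ in $X$. The constants do not depend on $T$.*

*If $\psi(0)=0$ and $\|H\|_\infty\le\Lambda$, then $\|\psi\|_X\le1$ up to a time depending only on $\Lambda$.*

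*Proof.* Integrate the first term of $G_j$ by parts on each segment. This shows that $G:X\times\mathbb R^2\to\ell^\infty$ is smooth, with derivatives bounded on bounded sets. For $0<t\le1$,
$$\Big\|\sum_je^{-\lambda_jt}G_jw_j'\Big\|_X\le Ct^{-7/8}\|G\|_{\ell^\infty}.$$
This singularity is integrable. All the statements follow from Duhamel's formula, the contraction principle and the singular Gronwall inequality [20]. ∎

For $g,\tilde g\in H^1_0$, equation (3) with $\zeta=\tilde\tau$ gives
$$\big\langle(D+B(k))g,\tilde g\big\rangle=\int(g'+u)(\tilde g'+\tilde u)+\gamma v\tilde v .\tag{8}$$
So $D+B(k)$ is symmetric, and its quadratic form is comparable to $\|F'\|_{L^2}^2$. It is coercive on $H_0^1$, because $F\in H_0^1$ implies
$$\|g\|_{H^1}+\|\tau\|_{H^1}\le C(1+\|k\|_{L^2})\|F'\|_{L^2}.\tag{9}$$

**Lemma 2.** *If $H=0$, every solution is global and $\|\psi'(t)\|_{H^1}\to0$ as $t\to\infty$.*

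*Proof.* The source $B(k)g$ is continuous in $X^0$. By (7), $\psi\in L^2(X^4)\cap H^1(X^0)$ locally in time. Thus $g=\psi''\in H_0^1$ for almost every $t$, and (8) gives
$$\frac{d}{dt}\|\psi'\|_{L^2}^2\le-c\|F'\|_{L^2}^2 .$$
Hence $\|k\|_{L^2}$ is bounded, and $m(t)=\|F'\|_{L^2}^2$ is integrable over the maximal interval. By (9),
$$\|B(k)g\|_{L^2}^2\le C\|k\|^2_{H^1}\,m .$$
The quantity $y=\sum_{j\ge1}\langle j\rangle^6a_j^2$ is comparable to $\|\psi'\|^2_{H^1}$, and (7) yields
$$\dot y\le-cy+Cm(t)(1+y).$$
So $y$ is bounded. Then $\dot a_0$ is square integrable, and the solution is global. The same inequality gives $y\to0$. ∎

### B. A Formula for the Displacement

For $p\in\mathbb R^2$, set $p_e=p\cdot e(\varphi)$ and $p_n=p\cdot n(\varphi)$.

**Lemma 3.** *Along every solution,*
$$p\cdot\dot z=(1-\xi)\int(p_e\sin\psi)'g-(p_eu+\gamma p_nv)\sin\psi .\tag{10}$$

*Proof.* For $a\in H^1(0,1;\mathbb R^2)$, let
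$$\mathcal W(a)=\int g\,(a\cdot n)'-u\,a\cdot n-\gamma v\,a\cdot e,$$
where $e,n$ are evaluated at $\theta$. We claim that $\frac d{dt}\int a\cdot r=\mathcal W(a)$ for fixed $a$.

If $a$ is constant, an integration by parts gives
$$\int g\,(a\cdot n)'-u\,a\cdot n=\int v\,a\cdot e,\tag{11}$$
and the claim is the second equation of (4).

If $a$ has zero mean, put $A=\int_0^sa$, $\chi=A\cdot n$ and $\zeta=A\cdot e$. Then $\int a\cdot r=-\int A\cdot e(\theta)$. The chain rule applies, since $\psi$ is continuous in $H^2$ and Lipschitz in $(H^2\cap H^1_0)'$. It gives
$$\frac d{dt}\int a\cdot r=-\langle\dot\psi,\chi\rangle=\int g\chi''-u\chi'+\gamma kv\chi .$$
Substitute $\chi'=a\cdot n-k\zeta$ and $k\chi=\zeta'-a\cdot e$. The right side becomes
$$\mathcal W(a)+\int\gamma v\zeta'+ku\zeta-g(k\zeta)',$$
and the last integral vanishes by (3). This proves the claim.

By (11), $\mathcal W(R(\theta)p)=0$. Hence $p\cdot\dot z=\mathcal W\big((R(\varphi)-R(\theta))p\big)$. Finally,
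$$(R(\varphi)-R(\theta))p=(1-\xi)\sin\psi\,\big(p_e\,n(\theta)+p_n\,e(\theta)\big).\qquad∎$$

In particular, $\dot z$ is a smooth function of $(\psi,H)\in X\times\mathbb R^2$ with no constant or linear term. For a straight swimmer, $u$ and $v$ are at least quadratic and $\int\psi'\psi''=0$. Therefore
$$\dot z=(1-\xi)\Big(H_y\int M\psi'\Big)e_x+O\big((\|\psi\|_X+|H|)^3\big).\tag{12}$$

### C. The Green Function of the Free Beam

For $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, let
$$\Gamma_\lambda(s,\sigma)=\frac1\lambda+\sum_{j\ge0}\frac{w_j(s)w_j(\sigma)}{\lambda+\lambda_j}.$$
Set $\kappa_\pm=\lambda^{1/4}e^{\pm i\pi/4}$ and $\kappa_0=\min\operatorname{Re}\kappa_\pm\ge|\lambda|^{1/4}\sin(\pi/8)$.

**Lemma 4.** *As $|\lambda|\to\infty$, the function $\lambda^{1/2}\partial_s\Gamma_\lambda$ stays uniformly bounded on $[0,1]^2$. It converges pointwise to $-1$ at $(0,0)$, to $1$ at $(1,1)$, and to $0$ elsewhere. Moreover, uniformly in $s$,*
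$$\Gamma_\lambda(s,0)=\Gamma_\lambda(1-s,1)=\frac{\lambda^{-3/4}}{\sqrt2}\Big(e^{-\kappa_+s}+e^{-\kappa_-s}+O(e^{-\kappa_0})\Big).\tag{13}$$

*Proof.* For $0<\sigma<1$, write
$$\Gamma_\lambda=-\sum_\pm\frac{e^{-\kappa_\pm|s-\sigma|}}{4\kappa_\pm^3}+\lambda^{-3/4}\sum_\pm\Big(A_\pm e^{-\kappa_\pm s}+\tilde A_\pm e^{-\kappa_\pm(1-s)}\Big).$$
The first sum is the Green function of the line. Its derivative vanishes at $s=\sigma$, because $\kappa_+^2=-\kappa_-^2$.

After division by powers of $\lambda$, the four boundary conditions form a block diagonal system up to $O(e^{-\kappa_0})$. Up to signs, each block has rows $(i,-i)$ and $(e^{3i\pi/4},e^{-3i\pi/4})$, so it is invertible. Thus $A_\pm=O(e^{-\kappa_0\sigma})$ and $\tilde A_\pm=O(e^{-\kappa_0(1-\sigma)})$. By continuity, these estimates extend to $\sigma=0,1$. This gives the uniform bound and the limit away from the two corners.

The function $\Gamma_\lambda(\cdot,0)$ solves the homogeneous equation with third derivative $1$ at $s=0$ and the other three boundary data zero. The same linear system gives (13), with an error whose derivative is also exponentially small. The corner values follow from $\kappa_++\kappa_-=\sqrt2\,\lambda^{1/4}$ and reflection. ∎

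## IV. CONTROL OF THE SHAPE AND ORIENTATION

### A. The Spectrum

Equip $H^{-1}$ with the scalar product $(\psi,\Phi)=\langle\psi,K^{-1}\Phi\rangle$. The modes are the eigenfunctions of the form $\int\psi'^2$ with domain $H^1$, so they are complete. The eigenvalue $\mu_0=0$ is simple.

The map $\Phi\mapsto f=\Phi'$, with inverse $f\mapsto-Kf'/\mu$, identifies the positive eigenvalues $\mu_1\le\mu_2\le\cdots$ with those of the form $\langle Kf',f'\rangle$ on $H^2_0\subset L^2$. We have
$$\big|\langle Kf',f'\rangle-\|f''\|_{L^2}^2\big|\le C\|f'\|_{L^2}^2\le C\|f\|_{L^2}\|f''\|_{L^2}.$$
The min-max principle gives $\mu_j=\lambda_j+O(j^2)$, whereas $\lambda_{j+1}-\lambda_j\ge cj^3$. So the *distinct* eigenvalues $0=\nu_0<\nu_1<\cdots$ are uniformly separated, and $1+\nu_j\asymp\langle j\rangle^4$.

For each mode, solutions of (5) satisfy
$$\frac d{dt}(\psi,\Phi)=-\mu(\psi,\Phi)+b(\Phi)\cdot H.\tag{14}$$

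### B. Exact Return to Rest

We combine the moment method [21], Gevrey controls as in [22], and the quadratic iteration of [23].

Fix $\beta\ge0$ supported in $[\frac14,\frac12]$, of integral $1$, with $\|\beta^{(m)}\|_\infty\le C^{m+1}(m!)^{3/2}$. Then $|\hat\beta(\omega)|\le Ce^{-c|\omega|^{2/3}}$. Put $\beta_T=T^{-1}\beta(\cdot/T)$.

If $P$ is entire and $|P(\lambda)|\le Ce^{C|\lambda|^{1/4}}$, its Taylor coefficients are $O(C^m(m!)^{-4})$. So $P(\partial_t)$ acts on compactly supported functions of this Gevrey class. It does not enlarge supports, and it multiplies Laplace transforms by $P$.

**Proposition 2.** *Assume (A) and let $0<T\le1$. For all small $\psi^0\in X$, there is a field $H\in L^\infty(0,T)$, depending continuously on $\psi^0$, such that the solution of (4) with $\psi(0)=\psi^0$ satisfies*
$$\psi(T)=0,\qquad\|H\|_\infty+\sup_t\|\psi(t)\|_X\le C_T\|\psi^0\|_X .$$

*Proof. Linear system.* Let
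$$P_j(\lambda)=\prod_{l\ne j}\frac{1-(1+\lambda)/(1+\nu_l)}{1-(1+\nu_j)/(1+\nu_l)} .$$
The product of the numerators is at most $Ce^{C|\lambda|^{1/4}}$ in modulus. The $O(\langle j\rangle)$ denominators with $1+\nu_l\le2(1+\nu_j)$ each have modulus at least $c\langle j\rangle^{-4}$. The others have product at least $e^{-C\langle j\rangle}$. Hence $|P_j(\lambda)|\le Ce^{C\sqrt{\nu_j}+C|\lambda|^{1/4}}$.

The functions
$$f_j=\frac{P_j(\partial_t)\beta_T}{\int_0^T\beta_Te^{-\nu_jt}\,dt}$$
satisfy $\int_0^Tf_je^{-\nu_lt}dt=\delta_{jl}$. The denominator is at least $e^{-\nu_jT/2}$, so Fourier inversion gives
$$\|f_j\|_\infty\le Ce^{C\sqrt{\nu_j}+\nu_jT/2+C/T}.$$
By (A), there are vectors $h_j\in\mathbb R^2$, linear in $\psi^0$, with $b(\Phi)\cdot h_j=(\psi^0,\Phi)$ on the eigenspace of $\nu_j$ and $|h_j|\le Ce^{C\sqrt{\nu_j}}\|\psi^0\|_X$. By (14), the field
$$H(t)=-\sum_je^{-\nu_jT}f_j(T-t)\,h_j$$
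steers (5) from $\psi^0$ to $0$. It is linear in $\psi^0$, and $\|H\|_\infty\le Ce^{C/T}\|\psi^0\|_X$.

*Nonlinear system.* Divide $[0,T)$ into consecutive intervals of lengths $6T/(\pi^2m^2)$, $m\ge1$. Let $\delta_m$ be the value of $\|\psi\|_X$ at the start of the $m$-th interval. On that interval, apply the linear control computed from the current state.

By Lemma 1, there are $L_m=Ce^{Cm^2/T}\ge1$ such that, while $L_m\delta_m$ is small, the field and $\|\psi\|_X$ are bounded by $L_m\delta_m$ on the interval, and
$$\delta_{m+1}\le L_m\delta_m^2.$$
The product $L=\prod_mL_m^{2^{-m}}$ is finite, and iteration gives $\delta_m\le(L\delta_1)^{2^{m-1}}$. For small $\delta_1$, this yields $L_m\delta_m\le C_T2^{-m}\delta_1$. So the construction continues for all $m$, and $\psi(T)=0$.

Each piece of the field is continuous in $\psi^0$, and the pieces tend to zero uniformly. This gives continuity in $L^\infty$. ∎

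The centroid moves by $O(\|\psi^0\|_X)$ in Proposition 2. Taking $\psi^0\equiv-\alpha$ and using Remark 1, we obtain:

**(R)** For small $|\alpha|$, the state $\mathbf O$ can be steered in time $T$, with a field $O(|\alpha|)$, to $\rho_\alpha\mathbf O$. Here $\rho_\alpha$ is a rigid motion of angle $\alpha$, and $\rho_\alpha\to\mathrm{id}$ as $\alpha\to0$.

### C. Strokes

Let $\Delta(\lambda)=\lambda\prod_{j\ge1}(1+\lambda/\nu_j)$, so that $|\Delta(\lambda)|\le Ce^{C|\lambda|^{1/4}}$. For $T\le1$ and $\omega_0\ge0$, define the scalar function
$$h=\Delta(\partial_t)\big(\beta_T(t)\cos\omega_0t\big).\tag{15}$$
It is smooth, nonzero and supported in $(0,T)$, and $\int_0^The^{\nu_jt}dt=0$ for all $j$. By (14), the solution $\psi_h$ of (5) with $H=he_y$ and $\psi_h(0)=0$ satisfies $\psi_h(T)=0$.

**Lemma 5.** *Assume (A). For small $\eta\ge0$, a field $\eta he_y+O_{L^\infty}(\eta^2)$ on $[0,2T]$ steers $\mathbf O$ exactly to its translate by a vector $d(\eta)$. This vector is continuous in $\eta$, and $d(\eta)=\eta^2d_0+O(\eta^3)$ for some $d_0$. For a straight swimmer,*
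$$d_0=(\gamma-1)Q(h)\,e_x,\qquad Q(h)=\int_0^Th(t)\Big(\int M\psi_h'\Big)dt .$$

*Proof.* Apply $\eta he_y$ on $[0,T]$. By Lemma 1, $\psi=\eta\psi_h+O(\eta^2)$, so $\psi(T)=O(\eta^2)$. Then apply Proposition 2 on $[T,2T]$.

By Lemma 3, the first phase changes $z$ by $\eta^2$ times a fixed vector, up to $O(\eta^3)$. The second changes it by $O(\eta^4)$. The total change is $\bar Rd(\eta)$. In the straight case, use (12) and $\bar Re_x=\xi e_x$. ∎

### D. Proof of Proposition 1

The forms $\langle Kf',f'\rangle$ on $H_0^2$ depend analytically on $\alpha$ and have compact resolvent. Their eigenvalues can therefore be labelled as analytic functions of $\alpha\in\mathbb R$ [24, Ch. VII]. These functions are distinct at $\alpha=0$. So the spectrum is simple for $\alpha=0$ and outside a countable set. Fix such an $\alpha$, and normalize the modes $\Phi_j$ in $L^2$.

Let $F_j$ be the contact force for $(k,g)=(\varphi',\Phi_j'')$, and let $V_j=R(\varphi)^{-1}F_j'$. Then
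$$\Phi_j''=-F_j\cdot n(\varphi),\qquad F_j'=R(\varphi)V_j,\qquad V_j'=-\mu_j\Phi_j\,n(\varphi).$$
The vector $(\Phi_j,\Phi_j'/\langle j\rangle,F_j/\langle j\rangle^2,V_j/\langle j\rangle^3)$ thus solves a first-order linear system. Its coefficients are holomorphic and $O(\langle j\rangle)$ on a fixed bounded convex complex neighbourhood $U$ of $[0,1]$. The $L^2$ norm of this vector grows at most polynomially in $j$, since $\Phi_j''=-\mu_jK^{-1}\Phi_j$. By Gronwall's inequality, $|\Phi_j|\le e^{C\langle j\rangle}$ on $U$.

Choose $0<i<N$ with $q_i\ne0$, and fix the other junctions. By (1),
$$b(\Phi_j)=-\sum_lq_l\int_0^{s_l}\Phi_j\,n(\varphi).$$
As a function of $s_i$, the right side is holomorphic and bounded by $e^{C\langle j\rangle}$ on $U$. Its derivative has modulus at least $|q_i|$ at some point of $[0,1]$. By Taylor's formula, one of its components $f$ satisfies $\max_{[0,1]}|f|\ge e^{-C\langle j\rangle}$.

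We use the Cartan–Remez inequality (see [25]): if $f\not\equiv0$ is holomorphic on $U$ and $\sup_U|f|\le e^m\max_{[0,1]}|f|$ with $m\ge1$, then
$$\operatorname{meas}\Big\{s\in[0,1]:|f(s)|\le\delta\max_{[0,1]}|f|\Big\}\le C_U\,\delta^{1/(C_Um)}\qquad(0<\delta<1).$$
With $m=C\langle j\rangle$ and $\delta=e^{-j^2}$, these measures are summable in $j$. By the Borel–Cantelli lemma, for almost every $s_i$ we have $|b(\Phi_j)|\ge e^{-Cj^2}$ for all large $j$. Also, each $b(\Phi_j)$ vanishes for only finitely many $s_i$. Since $\sqrt{\mu_j}\asymp j^2$, Fubini's theorem gives the first statement.

For the three-segment swimmer, the modes are the $w_j'$. By (1),
$$|b(w_j')|=\begin{cases}2|M_1|\,|w_j(0)-w_j(\frac13)|,&j\text{ odd},\\ 2|M_2|\,|w_j(\frac13)|,&j\text{ even}.\end{cases}$$
This is nonzero for $j=0$. For $j\ge1$, put $x=s-\frac12$ and $\ell=\lambda_j^{1/4}$.

For odd $j$, we have $\ell>4.7$, $\tan\frac\ell2=-\tanh\frac\ell2$, and
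$$\pm w_j=\frac{\cos\ell x}{\cos(\ell/2)}+\frac{\cosh\ell x}{\cosh(\ell/2)} .$$
So $|w_j(0)|=2$, while $|w_j(\frac13)|\le\sqrt2+0.3$.

For even $j\ge2$, the same formula holds with $\sin$ and $\sinh$, and $|\ell-(j+\frac12)\pi|<10^{-3}$. So $|w_j(\frac13)|\ge|\sin(\ell/6)|-e^{-\ell/3}\ge0.25-0.08$.

Thus $|b(w_j')|$ is bounded below, and (A) holds. ∎

## V. THE STRAIGHT SWIMMER WITH BALANCED TIPS

The necessity part of Theorem 1 follows from Remark 2 and Theorem 2(a), which is proved independently in Section VI. Here we prove sufficiency. Assume that the swimmer is straight, that (A) holds, that $\xi\ne1$ and that $|M_1|=|M_N|$.

### A. Swimming in Both Directions

By (1), (7) and Plancherel's theorem,
$$Q(h)=\frac1\pi\int_0^\infty\operatorname{Re}Y(i\omega)\,|\hat h(\omega)|^2\,d\omega,\tag{16}$$
where
$$Y(\lambda)=\sum_{j\ge1}\frac{\int Mw_j'\,\int Mw_j''}{\lambda+\lambda_j}=\sum_lq_lW'(s_l),\qquad W=\sum_lq_l\,\Gamma_\lambda(\cdot,s_l).$$
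The series shows that $Y$ is bounded on the imaginary axis.

**Lemma 6.** *There are $A\in\mathbb C\setminus\{0\}$ and $a>0$ such that, as $\omega\to+\infty$,*
$$Y(i\omega)=A\,\omega^{-1/2}\exp\big(-a\,e^{3i\pi/8}\omega^{1/4}\big)\,(1+o(1)).$$

*Proof.* For all $\chi\in H^2$,
$$\int\lambda W\chi+W''\chi''=\sum_lq_l\chi(s_l).$$
We have $W\in H^3$ and $W''(0)=W''(1)=0$. The choice $\chi=W'$, without complex conjugation, gives the factorization
$$Y(\lambda)=\frac\lambda2\,\big(W(1)+W(0)\big)\big(W(1)-W(0)\big).\tag{17}$$
By the symmetries of $\Gamma_\lambda$,
$$W(1)\pm W(0)=\int_{[0,1]}\Gamma_\lambda(s,0)\,dq^\pm(s),\qquad q^\pm=\sum_lq_l\,(\delta_{1-s_l}\pm\delta_{s_l}).$$
Both measures are nonzero by (A), since
$$\int w_0\,dq^-=2\int Mw_0'\ne0,\qquad\int w_1\,dq^+=-2\int Mw_1'\neq0.$$
Their supports are finite and symmetric about $\frac12$. Let $a_\pm\le\frac12$ be the leftmost points of these supports. We have $q^\pm(\{0\})=-M_N\pm M_1$, and at least one of these two numbers vanishes. So $a=a_++a_->0$.

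For $\lambda=i\omega$, we have $\kappa_+=e^{3i\pi/8}\omega^{1/4}$ and $\kappa_-=e^{-i\pi/8}\omega^{1/4}$, so $\kappa_0=\operatorname{Re}\kappa_+<\operatorname{Re}\kappa_-$. By (13), the leftmost atom dominates each integral:
$$W(1)\pm W(0)=c_\pm\lambda^{-3/4}e^{-\kappa_+a_\pm}(1+o(1)),\qquad c_\pm\ne0 .$$
Substitution in (17) concludes the proof. ∎

**Lemma 7.** *For every $0<T\le1$, the form $Q$ takes both signs on the functions (15).*

*Proof.* Fix $\varsigma\in\{-1,1\}$. There are arbitrarily large $\omega_0$ at which the leading term in Lemma 6 is real and has sign $\varsigma$. On the interval $I=\{|\omega-\omega_0|\le\omega_0^{1/2}\}$, we have $\omega^{1/4}-\omega_0^{1/4}=O(\omega_0^{-1/4})$. Hence, for large such $\omega_0$,
$$\varsigma\operatorname{Re}Y(i\omega)\ge e^{-C\omega_0^{1/4}}\qquad(\omega\in I).$$
Moreover,
$$\hat h(\omega)=\tfrac12\Delta(i\omega)\big(\hat\beta_T(\omega-\omega_0)+\hat\beta_T(\omega+\omega_0)\big).$$
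Since $|\Delta(i\omega)|\ge|\omega|$, we have $|\hat h|\ge1$ on $|\omega-\omega_0|\le1$ for large $\omega_0$. For all $\omega\ge0$,
$$|\hat h(\omega)|\le C\exp\big(C\omega^{1/4}-c_T|\omega-\omega_0|^{2/3}\big).$$
Splitting (16) between $I$ and its complement gives
$$\varsigma Q(h)\ge c\,e^{-C\omega_0^{1/4}}-C_T\,e^{C\omega_0^{1/4}-c_T\omega_0^{1/3}} .$$
This is positive for large $\omega_0$. ∎

### B. Proof of Theorem 1

Fix $0<\varepsilon\le1$ and let $T=\varepsilon/14$. Let $\mathcal S_m$ be the set of rigid motions $\rho$ such that $\mathbf O$ can be steered to $\rho\mathbf O$ at time $mT$ with $\|H\|_\infty\le\varepsilon$. By Remark 1, $\mathcal S_m\mathcal S_l\subset\mathcal S_{m+l}$, and each $\mathcal S_m$ is stable under conjugation by the reflection in the $x$-axis. We identify translations with vectors.

*Axial translations.* By Lemmas 5 and 7, $\mathcal S_2$ contains two continuous curves of translations issued from $0$, whose $x$-components have opposite signs. Composing each translation with its mirror image cancels the $y$-component. So $\mathcal S_4$ contains $xe_x$ for all $|x|\le x_0$, for some $x_0>0$.

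*All small translations.* By (R), $\rho_\alpha\rho_{-\alpha}\in\mathcal S_2$ is a translation by a vector $t_\alpha$ that tends to $0$. Fix a small $\alpha\neq0$ with $|t_\alpha|<x_0/4$.

Inserting an axial translation between $\rho_\alpha$ and $\rho_{-\alpha}$ shows that $t_\alpha+x\,e(\alpha)\in\mathcal S_6$ for $|x|\le x_0$. The sum of $t_\alpha$ and its mirror image is axial, of length less than $x_0/2$. We compose with this mirror image and with one more axial translation. Then $\mathcal S_{12}$ contains
$$x\,e(\alpha)+x'e_x\qquad(|x|,|x'|\le x_0/2).$$
These vectors form a neighbourhood of $0$.

*Conclusion.* A rigid motion close to the identity is the product of a motion given by (R) and a small translation. So $\mathcal S_{13}$ is a neighbourhood of the identity. Proposition 2 brings any state close to $\mathbf O$ to a rest state close to $\mathbf O$ in time $T$. From there, every sufficiently close rest state is reached in the remaining time $13T$. ∎

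## VI. THE DRIFT CREATED BY THE TIPS

We prove Theorem 2. Let $E=\mathbb Re_y$ in case (a) and $E=\mathbb R^2$ in case (b). The function $h$ of the theorem takes values in $E$, and $H\cdot n(\varphi)=h\cdot n(\varphi)$.

With $n_0=n(\varphi(0))$ and $n_1=n(\varphi(1))$, choose $p$ so that
$$S=(1-\xi)\big(M_N^2\,p_e(1)\,n_1\otimes n_1-M_1^2\,p_e(0)\,n_0\otimes n_0\big)$$
is positive definite on $E$. In case (a), one of $\pm e_x$ works. In case (b), the end tangents are independent, so we can impose $(1-\xi)p_e(1)>0>(1-\xi)p_e(0)$.

Constants below may depend on $\Lambda$, but not on $T$ or $H$. We write $\|h\|_\sigma$ for the $H^\sigma(\mathbb R)$ norm.

### A. Estimates of the Nonlinear Terms

For small $T$, Lemma 1 gives $\|\psi\|_X\le1$. So $k$ and $\tau$ are bounded in $H^1$, and (7) gives $|a_j|\le C\langle j\rangle^{-4}$. Introduce the Hilbert norm
$$\mathcal N(\psi)^2=\sum_j\langle j\rangle^5a_j^2+\sum_i|\psi'(s_i)|^2,$$
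and write $\mathcal N=\mathcal N(\psi(t))$. Splitting the sum defining $\|\psi\|_{X^2}^2$ at $\langle j\rangle=J$ bounds it by $J\mathcal N^2+C/J$, for every $J>0$. Hence
$$\|\psi\|_{H^1}+\|\psi\|_{H^2}^2\le C\mathcal N.\tag{18}$$

Let $g_0=Mh\cdot n(\varphi)$. Let $\tau_0,u_0,v_0$ be given by (2) and (3) for $(k,g)=(\varphi',g_0)$. They are linear in $h$. For $\chi\in H^1$,
$$\Big|\int(g-g_0)\chi\Big|+\Big|\int g\,\psi''\chi\Big|\le C\mathcal N\|\chi\|_{H^1}.\tag{19}$$
For the first term, integrate $\psi''\chi$ by parts. For the second, bound $\int\psi''^2\chi$ by (18), and integrate $MH\cdot n(\theta)\,\chi\,\psi''$ by parts on each segment. The boundary values $\psi'(s_i)$ are controlled by $\mathcal N$.

Subtracting the two versions of (3) gives, for $\zeta\in H^2\cap H^1_0$,
$$\begin{aligned}\int(\tau-\tau_0)(-\gamma\zeta''+\varphi'^2\zeta)={}&\int(g-g_0)\big((\gamma+1)k\zeta'+\varphi''\zeta\big)+\int g\,\psi''\zeta\\&+(\gamma+1)\int g_0\psi'\zeta'-\int(k^2-\varphi'^2)\tau\zeta .\end{aligned}$$
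The right side is at most $C\mathcal N\|\zeta\|_{H^2}$ in modulus. By duality, $\|\tau-\tau_0\|_{L^2}\le C\mathcal N$. Now
$$u-u_0=\psi'\tau+\varphi'(\tau-\tau_0),\qquad v-v_0=(\tau-\tau_0)'-k(g-g_0)-\psi'g_0 .$$
Therefore
$$\|u-u_0\|_{L^2}\le C\mathcal N,\qquad\Big|\int(v-v_0)\chi\Big|\le C\mathcal N\|\chi\|_{H^1}.\tag{20}$$

In (7), we have $\int\chi_jB(k)g=-\int(uw_j+\gamma kv\chi_j)$. The functions $w_j$ are bounded in $L^\infty$, and the $\chi_j$ in $H^1$. Also $\|n(\theta)-n(\varphi)\|_{H^1}\le C\mathcal N$. So, uniformly in $j$,
$$G_j=\int\big(g_0w_j'-u_0w_j-\gamma\varphi'v_0\chi_j\big)+O(\mathcal N).$$
We integrate the first term by parts and use the definition of $\chi_j$ in the last. Adding $a_j=O(\mathcal N)$ to both sides of (7), we obtain
$$\dot a_j+(\lambda_j+1)a_j=-h\cdot\int w_j\,d\mathsf m+\epsilon_j,\qquad|\epsilon_j|\le C\mathcal N.\tag{21}$$
Here $\mathsf m$ is a fixed finite $E$-valued measure on $[0,1]$, whose atoms are $q_i\,n(\varphi(s_i))$ at the points $s_i$.

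We turn to (10). Since $\psi'$ is bounded and vanishes at both ends,
$$\int(p_e\sin\psi)'\psi''=-\int(p_e'\sin\psi)'\psi'-\frac12\int(p_e\cos\psi)'\psi'^2=O(\|\psi\|_{H^1}^2).$$
In the other terms, we replace $MH\cdot n(\theta)$, $u$, $v$ and $\sin\psi$ by $g_0$, $u_0$, $v_0$ and $\psi$. By (18) and (20), the error is $O(\mathcal N\|\psi\|_{H^1})$. An integration by parts then gives
$$p\cdot\dot z=-(1-\xi)\,h\cdot\int\psi\,d\mathsf m_p+O\big(\mathcal N\|\psi\|_{H^1}\big).\tag{22}$$
Here $\mathsf m_p$ is a fixed finite $E$-valued measure, whose atoms are $q_i\,p_e(s_i)\,n(\varphi(s_i))$ at the points $s_i$.

### B. Estimates in Frequency

Extend the $\epsilon_j$ by zero outside $[0,T]$. On $[0,T]$, write $\psi=\psi^{(0)}+\psi^{(1)}$, where the two terms are the causal solutions of (21) driven by $h$ and by $(\epsilon_j)$ respectively.

Let $\lambda=1+i\omega$. Since $|\lambda+\lambda_j|\ge c(|\lambda|+\langle j\rangle^4)$,
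$$\sum_j\frac{\langle j\rangle^5}{|\lambda+\lambda_j|^2}+\Big(\sum_j\frac{\langle j\rangle^2}{|\lambda+\lambda_j|}\Big)^2\le C|\lambda|^{-1/2},\qquad\sum_j\frac{\langle j\rangle^4}{|\lambda+\lambda_j|^2}\le C|\lambda|^{-3/4}.$$
By Plancherel's theorem,
$$\|\mathcal N(\psi^{(0)})\|_{L^2}\le C\|h\|_{-1/4},\qquad\|\psi^{(0)}\|_{L^2(H^1)}\le C\|h\|_{-3/8}.$$

By Young's inequality, the $j$-th coefficient of $\psi^{(1)}$ has $L^2(0,T)$ norm at most $C\min(T,\langle j\rangle^{-4})\|\mathcal N\|_{L^2(0,T)}$. Summing over $j$ gives
$$\|\mathcal N(\psi^{(1)})\|_{L^2(0,T)}\le CT^{1/4}\|\mathcal N\|_{L^2(0,T)}.$$

Since $h$ is supported in $[0,T]$, testing it against $e^{-i\omega t}\mathbf 1_{[0,T]}$ gives $|\hat h(\omega)|\le CT^{1/4}|\lambda|^{1/4}\|h\|_{-1/4}$. Splitting frequencies at $|\omega|=T^{-1/2}$, we find
$$\|h\|_{-3/8}\le CT^{1/16}\|h\|_{-1/4}.\tag{23}$$
For small $T$, these estimates imply
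$$\|\mathcal N\|_{L^2(0,T)}\le C\|h\|_{-1/4},\qquad\|\psi\|_{L^2(0,T;H^1)}\le CT^{1/16}\|h\|_{-1/4}.\tag{24}$$

### C. Proof of Theorem 2

Integrate (22) over $[0,T]$. By (24), the remainder contributes $O(T^{1/16}\|h\|_{-1/4}^2)$.

Next, $|\int w_j'\,d\mathsf m_p|\le C\langle j\rangle$ and $|\lambda+\lambda_j|\ge c|\lambda|^{3/8}\langle j\rangle^{5/2}$. So the contribution of $\psi^{(1)}$ is bounded by
$$C\sum_j\langle j\rangle^{-3/2}\|h\|_{-3/8}\|\epsilon_j\|_{L^2}\le CT^{1/16}\|h\|_{-1/4}^2 .$$

The contribution of $\psi^{(0)}$ is
$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(\hat h^*Z(\lambda)\hat h\big)\,d\omega,\qquad Z(\lambda)=(1-\xi)\iint\partial_s\Gamma_\lambda(s,\sigma)\,d\mathsf m_p(s)\otimes d\mathsf m(\sigma).$$
By Lemma 4 and dominated convergence, only the atoms at the tips survive as $|\omega|\to\infty$, and $\lambda^{1/2}Z(\lambda)\to S$. Moreover, $Z$ is locally bounded and $\operatorname{Re}\lambda^{-1/2}\ge|\lambda|^{-1/2}/\sqrt2$. Hence, for all $\omega$,
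$$\operatorname{Re}\big(\hat h^*Z\hat h\big)\ge\big(c|\lambda|^{-1/2}-C|\lambda|^{-3/4}\big)|\hat h|^2 .$$
With (23), we conclude that
$$p\cdot\big(z(T)-z(0)\big)\ge\big(c-CT^{1/16}\big)\|h\|_{-1/4}^2 .$$
This proves (6) for small $T$. In particular, no translate of $\mathbf O$ by a vector $d$ with $p\cdot\bar Rd<0$ can be reached by time $T_*$. ∎

## VII. GLOBAL CONTROL WITH WEAK FIELDS

We prove Theorem 3. First let the swimmer relax with $H=0$. By Lemma 2, $\psi$ comes arbitrarily close in $X$ to the constants. After a rotation of the frame, Proposition 2 brings the swimmer exactly to rest with $\|H\|_\infty\le\varepsilon$.

Let $\mathcal S$ be the semigroup of rigid motions $\rho$ such that $\rho\mathbf O$ can be reached from $\mathbf O$ in finite time with $\|H\|_\infty\le\varepsilon$. It remains to show that $\mathcal S$ contains every rigid motion.

There is a stroke (15) for which $d_0\neq0$ in Lemma 5. For a straight swimmer with $|M_1|=|M_N|$, this is Lemma 7. In the other cases, apply Theorem 2 with $\Lambda=1$ to the fields of Lemma 5, with $2T\le T_*$. Dividing (6) by $\eta^2$ and letting $\eta\to0$ gives $p\cdot\bar Rd_0>0$.

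By (R), $\mathcal S$ contains rigid motions of every angle. Let $\rho\in\mathcal S$ have angle $\pi/2$, so that $\rho^4=\mathrm{id}$, and let $J$ be its linear part. Conjugating by powers of $\rho$, we see that $\mathcal S$ contains the translations by $\pm d(\eta)$ and $\pm Jd(\eta)$ for small $\eta$.

Set $\mathsf t(x)=\operatorname{sign}(x)\,d(\sqrt{|x|})$. Then, for small $(x,y)$, $\mathcal S$ contains the translation by
$$\mathsf t(x)+J\mathsf t(y)=x\,d_0+y\,Jd_0+o(|x|+|y|).$$
This map is continuous and has an invertible differential at $0$. By Brouwer's theorem, its image contains a neighbourhood of $0$. So $\mathcal S$ contains all translations, and hence all rigid motions. ∎

## VIII. CONCLUSION AND PERSPECTIVES

Under the assumptions of Theorem 3, an arbitrarily weak uniform field brings a flexible swimmer exactly to rest at any position and orientation. In small time, with anisotropic drag and under (A), a straight swimmer is controllable exactly when its tips are balanced. A bent swimmer with two magnetized tips never is. The positive small-time result relies on an exponentially weak effect, and the proof gives no useful lower bound on the size of the reachable neighbourhood.

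Several cases remain open. One is the straight swimmer that violates (A) without having the symmetry of Remark 3, where the longitudinal field may recover the missing modes. Others are curved swimmers with an unmagnetized tip or parallel end tangents, and rest shapes with a corner. Three-dimensional motion and nonlocal hydrodynamics would also deserve study.
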